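# Completion Time in Multi-Access Channel: The Cost of Knowing Only One's Own File Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes that minimize the sum completion time in a multi-access channel are designed with all file sizes in hand. This paper studies the $K$-user Gaussian multi-access channel without feedback when each transmitter knows only its own file size. For equal powers, the best competitive ratio for the expected sum completion time is $\frac12\log_2K+O(1)$ in the worst case over the power, which is approached at high signal-to-noise ratio (SNR). The lower bound holds for arbitrary codes, and the matching scheme uses a shared random seed. At every fixed SNR the ratio is determined asymptotically to within a factor of two, and for arbitrary powers it is $O(\log K)$. The maximum completion time, in contrast, suffers no loss.

## I. Introduction

When several users send files over a multi-access channel, those who finish early make room for the rest. Liu and Erkip [1], [2] gave this trade-off an information theoretic formulation. They found the completion time region of the two-user Gaussian multi-access channel (GMAC), and minimized the weighted sum and the maximum of the completion times over it. Raj, Telatar and Tse [3] minimized the sum for $K$ users with equal powers. In all of these schemes, a user's rates and the times at which they change depend on the other users' file sizes. Yet the model has neither feedback nor a link between transmitters through which those sizes could be learned.

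This paper asks how much of the optimal performance survives without that knowledge. User $i$ has $m\tau_i$ bits to send, where $m$ is large, and its encoder knows its own *load* $\tau_i$ but no other. The receiver knows all loads. We compare the resulting sum completion time with the optimum under full knowledge, in the worst case over the loads. The smallest possible ratio is denoted by $\rho$.

The main contribution is the determination of $\rho$, to within an additive constant, for the worst symmetric GMAC. If all $K$ users have power $P$ and may share a random seed, then
$$\tfrac12\log_2(1+K)-1\ \le\ \sup_P\rho\ \le\ \tfrac12\log_2(1+K)+6 .$$
The lower bound is obtained as $P\to\infty$. For every fixed $P$ we also show $\rho\ge(\frac14-o(1))\log_2K$, and for arbitrary unequal powers we show $\rho=O(\log K)$. Thus the sum completion time results of [1], [3] do not extend to private file sizes within any constant factor. The minimax result of [1] extends exactly.

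The closest earlier work concerns unknown user activity. Minero, Franceschetti and Tse [4] bounded the rates achievable at a fixed block length when transmitters do not know who else is active. Our Lemma 2 adapts their converse. Effros, Kostina and Yavas [5] showed that, for equal message sizes and a class of symmetric channels, rateless codes lose nothing to first order when the number of users is unknown. Here the sizes differ and each user's delay counts, and a loss appears even if all users are known to be active. In scheduling theory, a central single-machine scheduler that knows no job sizes loses at most a factor of two in the sum completion time [6], but it sees which jobs remain. Other borrowed ideas are credited where they are used.

Section II sets up the model. Section III proves the bounds on $\rho$, and Section IV treats other objectives and lists what remains open.

*Notation*: We write $\log=\log_2$, $\gamma(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. For a set $S$ of users, $\tau(S)=\sum_{i\in S}\tau_i$, and $\boldsymbol\tau_S$ is the vector $\boldsymbol\tau$ with the entries outside $S$ set to zero.

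## II. Problem Formulation

The channel is
$$Y=X_1+\dots+X_K+Z, \tag{1}$$
with i.i.d. noise $Z\sim\mathcal N(0,1)$ and per symbol power constraints $E[X_i^2]\le P_i$, where $P_i>0$. All terminals know $K$ and the powers. Put $f(S)=\gamma(\sum_{i\in S}P_i)$. The capacity region consists of the nonnegative rate vectors with $\sum_{i\in S}r_i\le f(S)$ for all $S$. The messages $W_i$ are independent, and $W_i$ consists of $\lceil m\tau_i\rceil$ uniform bits.

### A. Local Codes

**Definition 1.** A *local code* specifies, for every $m$, every user $i$ and every load $\tau_i>0$, an encoder that maps $W_i$ to an infinite input sequence. A user with load zero is silent. Codebooks may be drawn at random and revealed to the receiver, in which case power and error probability are averaged over the draw.

The *completion time* $d_i(\boldsymbol\tau)$ is the infimum of those $t$ for which a receiver that knows $\boldsymbol\tau$ can decode $W_i$ from the first $\lfloor mt\rfloor$ outputs, with error probability tending to zero as $m\to\infty$. It is zero if $\tau_i=0$.

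**Definition 2.** A *mixed* local code is a local code selected by a random seed, which is known to all terminals and is independent of the loads. Its completion times are random variables.

**Remark 1.** The receiver can subtract a codeword once it has been decoded. Hence nothing changes if each user receives a private acknowledgment at its completion time and then falls silent, as the users of [1] do.

### B. The Notion of Competitive Ratio

Let $\mathcal D^*(\boldsymbol\tau)$ be the completion time region of [1], taken for $K$ users: the encoders are designed for $\boldsymbol\tau$, and user $i$ is decoded and falls silent at time $d_i$. Fano's inequality, with the messages outside $S$ given to the receiver, shows that every $\mathbf d\in\mathcal D^*(\boldsymbol\tau)$ satisfies
$$\tau(S)\le\int_0^\infty f(\{i\in S:d_i>t\})\,dt\le f(S)\max_{i\in S}d_i . \tag{2}$$
Let $\mathrm{OPT}(\boldsymbol\tau)$ be the minimum of $\sum_id_i$ over $\mathcal D^*(\boldsymbol\tau)$.

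**Definition 3.** The *competitive ratio* of the channel is
$$\rho=\inf\ \sup_{\boldsymbol\tau\ne\mathbf 0}\frac{E\sum_id_i(\boldsymbol\tau)}{\mathrm{OPT}(\boldsymbol\tau)},$$
where the infimum is over mixed local codes and the expectation is over the seed.

The GMAC is *symmetric* if $P_i=P$ for all $i$. In that case we use
$$g(k)=\gamma(kP),\qquad \psi(k)=\frac{k}{g(k)},\qquad \eta=\frac{g(1)}{g(K)},\qquad \kappa=K\eta=\frac{\psi(K)}{\psi(1)} .$$
Here $1\le\kappa\le K$, and $\eta\to1$ as $P\to\infty$. The identity $\psi(x)=\frac{2\ln2}{P}\int_0^1(1+xP)^y\,dy$ shows that $\psi$ is increasing and concave, and that
$$\frac{\psi(k)}{\psi(1)}\le\frac{1+kP}{1+P}. \tag{3}$$

The next lemma is the optimality of serving shorter files faster [3], together with the estimates that we need.

**Lemma 1.** For the symmetric GMAC there are numbers $\alpha_k$ such that $\mathrm{OPT}(\boldsymbol\tau)=\sum_k\alpha_k\tau_k$ whenever $\tau_1\ge\dots\ge\tau_K\ge0$. For every integer $M\ge1$,
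$$\psi(k)\le\alpha_k\le\frac{k+M-1}{g(M)} .$$

*Proof:* See Appendix A. ∎

## III. Competitive Ratio for $K$-user GMAC

Subsection III.A gives a family of lower bounds, and subsection III.B constructs a code. The two are compared in subsection III.C.

### A. Lower Bounds for Arbitrary Codes

A local encoder behaves in the same way whoever else is present. This ties together the completion times for different load vectors. The following lemma is a $K$-user form of the argument behind [4, Theorems 1 and 2].

**Lemma 2.** Fix a local code, and a set $V=\{i_1,\dots,i_n\}$ of users with positive loads. Put $S_k=\{i_1,\dots,i_k\}$ and $\hat d_{i_k}=d_{i_k}(\boldsymbol\tau_{S_k})$. Then
$$\sum_{i\in V}\tau_i\hat d_i\ \ge\ \frac{\tau(V)^2+\sum_{i\in V}\tau_i^2}{2f(V)} . \tag{4}$$

*Proof:* Fix $t'>t\ge0$. Let $\mathbf Y_k$ consist of the first $\lfloor mt'\rfloor$ symbols of $Z+\sum_{i\in S_k}X_i$, with $S_0=\emptyset$. Since the code is local, $\mathbf Y_k$ is the channel output for the load vector $\boldsymbol\tau_{S_k}$. With all quantities conditioned on the codebooks,
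$$\sum_{k=1}^nI(W_{i_k};\mathbf Y_k)=\sum_{k=1}^n\big[h(\mathbf Y_k)-h(\mathbf Y_{k-1})\big]=h(\mathbf Y_n)-h(\mathbf Y_0)\le mt'f(V).$$
The last step uses the independence of the inputs given the codebooks. If $\hat d_{i_k}\le t$, Fano's inequality makes the $k$th term at least $m\tau_{i_k}-o(m)$. The other terms are nonnegative. Letting $m\to\infty$ and $t'\downarrow t$ gives
$$\tau(\{i\in V:\hat d_i\le t\})\le tf(V).$$
Now list the users in increasing order of $\hat d_i$. Then $f(V)\hat d_i$ is at least the total load of $i$ and its predecessors in this list. Multiplying by $\tau_i$ and summing gives (4). ∎

Lemma 2 involves only one user from each load vector, whereas the competitive ratio controls only the sum over all users. We connect the two by giving each user an exponential lifetime whose mean is its load.

**Proposition 1.** For the symmetric GMAC, any $\tau_1\ge\dots\ge\tau_K>0$ and any positive integers $M_1,\dots,M_K$,
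$$\rho\sum_{j=1}^K\frac{\tau_j^2}{g(M_j)}\Big[M_j+\sum_{i<j}\frac{\tau_i}{\tau_i+\tau_j}\Big]\ \ge\ \frac{(\sum_i\tau_i)^2+\sum_i\tau_i^2}{2g(K)} . \tag{5}$$

*Proof:* Take a mixed local code with finite ratio $R$. Let $\xi_1,\dots,\xi_K$ be exponential with means $\tau_1,\dots,\tau_K$, independent of each other and of the seed. Put $S(s)=\{i:\xi_i\ge s\}$. Apply Lemma 2 with the users in decreasing order of $\xi_i$. Then $\hat d_i=d_i(\boldsymbol\tau_{S(\xi_i)})$, and $\sum_i\tau_i\hat d_i$ is almost surely at least the right side of (5).

The set $S(s)\cup\{i\}$ is independent of $\xi_i$. The density of $\xi_i$ is $e^{-s/\tau_i}/\tau_i$, and $\Pr(i\in S(s))=e^{-s/\tau_i}$. An absent user has completion time zero. Therefore
$$\tau_iE[\hat d_i]=\int_0^\infty e^{-s/\tau_i}E\big[d_i(\boldsymbol\tau_{S(s)\cup\{i\}})\big]ds=\int_0^\infty E\big[d_i(\boldsymbol\tau_{S(s)})\big]ds .$$
Summing over $i$ gives
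$$E\sum_i\tau_i\hat d_i\le R\int_0^\infty E\big[\mathrm{OPT}(\boldsymbol\tau_{S(s)})\big]ds. \tag{6}$$
By Lemma 1, for every $S$,
$$\mathrm{OPT}(\boldsymbol\tau_S)\le\sum_{j\in S}\frac{\tau_j}{g(M_j)}\big(M_j+|\{i\in S:i<j\}|\big).$$
Also, for $i\ne j$,
$$\int_0^\infty\Pr(j\in S(s))\,ds=\tau_j,\qquad\int_0^\infty\Pr(i,j\in S(s))\,ds=\frac{\tau_i\tau_j}{\tau_i+\tau_j}.$$
So the integral in (6) is at most the sum on the left side of (5). Taking the infimum over codes completes the proof. ∎

**Remark 2.** The bound persists if all $K$ users are known to be active. Replacing zero loads by $\epsilon$ cannot decrease any completion time, since the receiver could simulate the added codewords. Moreover, OPT is continuous by Lemma 1. A guarantee for positive load vectors therefore extends to all load vectors.

**Remark 3.** The random order induced by the $\xi_i$ appears as a scheduling policy in [7]. For $\tau_k=1/k$, the double sum in (5) is akin to the one that produces the constant $2\ln2$ for move-to-front lists under Zipf's law [8, Sec. 6.1].

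### B. A Local Code Based on Load Classes

The code separates users with very different loads, and lets users with similar loads transmit together. We first describe what happens within one such group.

**Lemma 3.** Let the users of a set $V$, with positive loads, be alone on the channel and use independent codebooks with i.i.d. $\mathcal N(0,P_i)$ entries. There are numbers $z_i>0$ with $d_i\le z_i$ such that
$$\max_{i\in V}z_i=\max_{\emptyset\ne S\subseteq V}\frac{\tau(S)}{f(S)},\qquad\sum_{i\in A_t}\frac{\tau_i}{z_i}=f(A_t)\quad\text{for all }t\ge0, \tag{7}$$
where $A_t=\{i\in V:z_i>t\}$. For the symmetric GMAC,
$$\max_{i\in V}z_i\le\psi(K)\max_{i\in V}\tau_i,\qquad\sum_{i\in V}z_i\le\psi(|V|)\,\tau(V). \tag{8}$$

*Proof:* See Appendix B. ∎

Given a width $w>0$ and a shift $\theta\in[0,1)$, put $x_j=e^{(j+\theta)w}$ for $j\in\mathbb Z$. *Class $j$* consists of the users with $x_j\le\tau_i<x_{j+1}$. There are infinitely many classes, but only a bounded number need to be served at any time.

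**Lemma 4.** Let $c,\lambda>0$. Suppose that under some local code, whenever a set $V$ is alone on the channel, each $i\in V$ completes by a time $z_i\le c\lambda\max_{k\in V}\tau_k$. Let $L\ge1+\ln(1+\lambda)/w$ be an integer. Then there is a local code with
$$d_i\le L(c\tau_i+z_i),$$
where $z_i$ is evaluated with $V$ equal to the class of user $i$.

*Proof:* Class $j$ runs the given code on the channel uses $n$ that satisfy
$$n\equiv j\pmod L,\qquad mLc\,x_j<n\le mLc\,x_{j+L},$$
and is silent otherwise. Each user can compute this set from its own load, and the sets of different classes are disjoint. Class $j$ receives $mc(e^{Lw}-1)x_j+O(1)$ channel uses. These suffice, because
$$z_i<c\lambda e^wx_j\le c(e^{Lw}-1)x_j .$$
The class starts at time $Lcx_j\le Lc\tau_i$ and uses one symbol in every $L$, which gives the bound. ∎

It remains to choose the classes. We draw the width at random so that the expected delay caused by two users to each other is proportional to the *smaller* of their loads. Realizing a prescribed kernel by a grid of random width is the random binning device of Rahimi and Recht [9].

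**Proposition 2.** For the symmetric GMAC, $\rho\le\gamma(\kappa)+\pi^2/(2\ln2)^2$.

*Proof:* Put $\ell=\ln(1+\kappa)$, $L(w)=1+\lceil\ell/w\rceil$ and $a(u)=1/(1+e^u)$. Then $a''>0$ on $(0,\infty)$. Integration by parts gives, for $u\ge0$,
$$\int_0^\infty[w-u]^+a''(w)\,dw=a(u),\quad\int_0^\infty w^2a''(w)\,dw=2\ln2,\quad\int_0^\infty w^3a''(w)\,dw=\frac{\pi^2}{2}. \tag{9}$$
The seed is a pair $(w,\theta)$ of independent variables. The shift $\theta$ is uniform, and $w$ has density $R\,w\,a''(w)/L(w)$, where $R$ is the normalizing constant. By (8), Lemma 4 applies to the code of Lemma 3 with $c=\psi(1)$, $\lambda=\kappa$ and $L=L(w)$.

Number the users with positive loads so that $\tau_1\ge\tau_2\ge\cdots$. Write $i\sim j$ if $i$ and $j$ share a class, and let $n_i$ be the size of the class of $i$. By Lemma 4 and (8),
$$\sum_id_i\le L\sum_i\tau_i\big(\psi(1)+\psi(n_i)\big).$$
The increments $\delta_k=\psi(k+1)-\psi(k)$ are positive and nonincreasing. A class is an interval of indices, so the $k$th nearest classmate of $i$ is at distance at most $k$ from $i$. Hence $\psi(n_i)\le\psi(1)+\sum_{j\ne i,\,j\sim i}\delta_{|i-j|}$, and
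$$\sum_id_i\le2L\psi(1)\sum_j\tau_j+\sum_{i<j}\delta_{j-i}(\tau_i+\tau_j)\,L\,\mathbf 1\{i\sim j\}. \tag{10}$$
Let $i\le j$ and $u=\ln(\tau_i/\tau_j)$. Given $w$, the probability that $i\sim j$ is $[1-u/w]^+$. By (9),
$$E\big[L\,\mathbf 1\{i\sim j\}\big]=R\,a(u)=\frac{R\,\tau_j}{\tau_i+\tau_j}.$$
In particular $E[L]=R/2$. Taking expectations in (10) and using Lemma 1,
$$E\sum_id_i\le R\sum_j\tau_j\Big(\psi(1)+\sum_{k<j}\delta_k\Big)=R\sum_j\psi(j)\tau_j\le R\cdot\mathrm{OPT}(\boldsymbol\tau).$$
Finally, $L(w)\le(\ell+2w)/w$. The Cauchy–Schwarz inequality and (9) give
$$\frac1R\ge\int_0^\infty\frac{w^2a''(w)}{\ell+2w}\,dw\ge\frac{(2\ln2)^2}{2\ell\ln2+\pi^2}.$$
Since $\ell/(2\ln2)=\gamma(\kappa)$, the claim follows. ∎

### C. Competitive Ratio

**Theorem 1.** For the $K$-user symmetric GMAC the following hold.

1. For all $K$ and $P$,
$$\eta\,\big(\gamma(K)-1\big)\le\rho\le\gamma(\kappa)+6 .$$
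In particular, $\gamma(K)-1\le\sup_P\rho\le\gamma(K)+6$.
2. As $\kappa\to\infty$, uniformly in $K$ and $P$,
$$\rho\ge(1-o(1))\,\frac{1+\eta}{2}\,\gamma(\kappa).$$

*Proof:* The upper bound is Proposition 2, as $\pi^2/(2\ln2)^2<6$. For the lower bound in part 1, take $\tau_j=1/j$ and $M_j=1$ in (5). The $j$th summand on the left, multiplied by $g(1)$, equals
$$\frac1j\sum_{k=j}^{2j-1}\frac1k\le\frac1j\Big(\ln2+\frac1{2j}\Big).$$
With $H=\sum_{j\le K}1/j\ge\ln(1+K)$, we obtain
$$\rho\ge\frac{\eta H^2}{2H\ln2+\pi^2/6}\ge\eta\Big(\frac{H}{2\ln2}-\frac{\pi^2/6}{(2\ln2)^2}\Big)\ge\eta\,(\gamma(K)-1).$$
Letting $P\to\infty$ gives the lower bound on the supremum. Part 2 is proved in Appendix C. ∎

For fixed $P$ we have $\kappa=\Theta(K/\log K)$. Theorem 1 then places $\rho$ between $(\frac14-o(1))\log K$ and $\frac12\log K+O(1)$.

**Remark 4.** A loss occurs already in the two-user setting of [1]. With $\boldsymbol\tau=(1,\frac12)$ and $M_1=M_2=1$, (5) gives $\rho\ge\frac{21}{17}\eta$, which exceeds one at high SNR.

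Unequal powers cannot raise the order of growth, however widely they are spread.

**Theorem 2.** There is an absolute constant $C$ such that $\rho\le C\log K$ for every GMAC with $K\ge2$ users and arbitrary powers. This bound is attained by a local code that is not mixed.

*Proof:* See Appendix D. ∎

## IV. Discussions

The two objectives optimized in [1] are the maximum and the weighted sum of the completion times. Define $\rho_{\max}$ and $\rho_{\boldsymbol\mu}$ as in Definition 3, with $\sum_id_i$ replaced by $\max_id_i$ and by $\sum_i\mu_id_i$ in both numerator and denominator. The positive weights $\mu_i$ are known to all terminals. For arbitrary powers put
$$\kappa=\max_{S\ne\emptyset}\frac{\sum_{i\in S}\gamma(P_i)}{f(S)},$$
which agrees with the earlier definition in the symmetric case.

**Theorem 3.** For every GMAC, $\rho_{\max}=1$ and $\kappa/2\le\sup_{\boldsymbol\mu}\rho_{\boldsymbol\mu}\le\kappa$.

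*Proof:* By Fano's inequality, no code completes all users before time $\max_S\tau(S)/f(S)$. This time is achieved under full knowledge by constant rates, and it is achieved by the local code of Lemma 3. Hence $\rho_{\max}=1$.

The rates $r_i=(1-\epsilon)\gamma(P_i)/\kappa$ lie in the interior of the capacity region. Let each user send at its rate $r_i$, in blocks of length $\lceil\sqrt m\rceil$, until its data run out. The error probability of a block is exponentially small in $\sqrt m$ [10], and there are $O(\sqrt m)$ blocks. So $d_i\le\tau_i/r_i$. By (2), user $i$ needs time at least $\tau_i/\gamma(P_i)$ even under full knowledge. Letting $\epsilon\to0$ gives $\rho_{\boldsymbol\mu}\le\kappa$.

For the lower bound, relabel the users so that $V=\{1,\dots,n\}$ attains $\kappa$. Take $\tau_i=\gamma(P_i)$ and $\mu_i=N^i$ with $N>1$. When users $1,\dots,k$ are present, serving them one at a time, starting with $k$, costs at most $N^k+K^2N^{k-1}$. A code with ratio $R$ therefore has $E[\hat d_k]\le R(1+K^2/N)$ in Lemma 2. By (4),
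$$R\,(1+K^2/N)\ge\frac{\tau(V)}{2f(V)}=\frac\kappa2 .$$
Let $N\to\infty$. ∎

For the symmetric GMAC at high SNR, the three objectives thus lose factors of $1$, $\frac12\log K+O(1)$ and, for the worst weights, $\Theta(K)$. Announcing the file sizes would take only $O(K\log m)$ bits. These factors therefore measure the value of a control link whose rate is zero in the limit.

Two constants are left undetermined. At fixed SNR, the coefficient of $\log K$ is only shown to lie between $\frac14$ and $\frac12$. For unequal powers, and for codes that are not mixed, we have found the worst-case order but not its coefficient.

## Appendix A: Proof of Lemma 1

The numbers $\sigma_k=g(k)-g(k-1)$, $k\ge1$, are positive and decreasing. Define $\beta_1,\beta_2,\dots$ by
$$\sum_{j=1}^k\sigma_j\beta_{k-j+1}=1,\qquad k\ge1. \tag{11}$$
Subtracting consecutive equations gives $\sigma_1\beta_k=\sum_{j=2}^k(\sigma_{j-1}-\sigma_j)\beta_{k-j+1}$ for $k\ge2$. So $\beta_k\ge0$ by induction, and $\alpha_k=\beta_1+\dots+\beta_k$ is nondecreasing.

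Summing (11) gives $\sum_{j=1}^k\sigma_j\alpha_{k-j+1}=k$, whence $k\le g(k)\alpha_k$. Keeping the first $M$ terms of the same equation at index $k+M-1$ gives $k+M-1\ge g(M)\alpha_k$.

Let $\mathbf d\in\mathcal D^*(\boldsymbol\tau)$ have sorted entries $d_{(1)}\ge\dots\ge d_{(K)}$. Apply (2) to the $K-k+1$ users that finish first. Their total load is at least $\sum_{l\ge k}\tau_l$, so
$$\sum_{l\ge k}\tau_l\le\sum_{l\ge k}\sigma_{l-k+1}d_{(l)} . \tag{12}$$
Multiplying by $\beta_k$, summing over $k$ and using (11) yields $\sum_l\alpha_l\tau_l\le\sum_ld_{(l)}$.

For achievability, always give rate $\sigma_j$ to the unfinished user with the $j$th largest index. These rates form a corner point of the capacity region of the unfinished users. The users finish in the order $K,K-1,\dots,1$. Whenever $n$ of the users $k,\dots,K$ are unfinished, their total rate is $g(n)$. Hence (12) holds with equality for every $k$. ∎

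## Appendix B: Proof of Lemma 3

We use Fujishige's decomposition of a polymatroid [11]. Put $V_0=\emptyset$. While $V_{l-1}\ne V$, choose a nonempty $B_l\subseteq V\setminus V_{l-1}$ that maximizes
$$\frac{\tau(B)}{f(V_{l-1}\cup B)-f(V_{l-1})}.$$
Call the maximum $\zeta_l$, put $V_l=V_{l-1}\cup B_l$, and set $z_i=\zeta_l$ for $i\in B_l$. We have $\zeta_{l+1}\le\zeta_l$, since otherwise $B_l\cup B_{l+1}$ would have had a larger ratio than $B_l$. Thus $\max_iz_i=\zeta_1$, and each $A_t$ is one of the sets $V_l$. The second equation of (7) follows by telescoping.

The receiver decodes the blocks in reverse order. At any time $t>\zeta_l$ it subtracts $B_{l+1},B_{l+2},\dots$ and treats $V_{l-1}$ as noise. Averaged over the codebooks of $V_{l-1}$, this noise is i.i.d. Gaussian. The users of $B_l$ therefore see a GMAC with constraints
$$\sum_{i\in B}r_i\le f(V_{l-1}\cup B)-f(V_{l-1}),\qquad\emptyset\ne B\subseteq B_l .$$
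The rates $\tau_i/t$ satisfy these strictly. By the random coding theorem for the GMAC, $d_i\le z_i$.

In the symmetric case $\tau(S)/f(S)\le\psi(|S|)\max_i\tau_i$, which gives the first part of (8). Integrating (7) over $t$ gives $\tau(V)=\int_0^\infty f(A_t)\,dt$. Hence
$$\sum_{i\in V}z_i=\int_0^\infty|A_t|\,dt\le\psi(|V|)\int_0^\infty g(|A_t|)\,dt=\psi(|V|)\,\tau(V).\qquad∎$$

## Appendix C: Proof of Theorem 1, Part 2

Fix $\epsilon\in(0,1)$. In (5) take $\tau_j=g(j)/j$ and $M_j=\lceil\epsilon j\rceil$, and put $T=\sum_j\tau_j$. For $i<j$ we have $\tau_j/\tau_i\ge i/j$, so
$$\sum_{i<j}\frac{\tau_i}{\tau_i+\tau_j}\le\sum_{i<j}\frac{j}{i+j}\le j\ln2 .$$
The $j$th summand in (5) is therefore at most
$$\tau_j\,\frac{g(j)}{g(M_j)}\Big(\ln2+\frac{M_j}{j}\Big). \tag{13}$$

Call $j$ *good* if $j\ge1/\epsilon$ and $1+jP\ge\epsilon^{-1/\epsilon}$. For good $j$ we have $M_j/j\le2\epsilon$ and
$$g(M_j)\ge g(j)-\tfrac12\log(1/\epsilon)\ge(1-\epsilon)g(j).$$
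So (13) is at most $b_\epsilon\tau_j$, where $b_\epsilon=(\ln2+2\epsilon)/(1-\epsilon)$.

For every $j$, concavity gives $g(M_j)\ge\epsilon g(j)$, so (13) is at most $2\tau_j/\epsilon$. The indices $j<1/\epsilon$ carry total load at most $g(K)/\epsilon$. The indices with $1+jP<\epsilon^{-1/\epsilon}$, if there are any, form a set $\{1,\dots,J\}$. By (3), their total load is at most
$$Jg(1)=g(J)\frac{\psi(J)}{\psi(1)}\le\epsilon^{-1/\epsilon}g(K).$$
The sum in (5) is thus at most $b_\epsilon T+C_\epsilon g(K)$, where $C_\epsilon$ depends only on $\epsilon$. With $\Lambda=T/g(K)$, this gives
$$\rho\ge\frac{\Lambda^2}{2(b_\epsilon\Lambda+C_\epsilon)} .$$
Since $g(x)/x$ is decreasing and $1/x\ge P/(1+xP)$,
$$\Lambda\ge\frac1{\ln(1+KP)}\int_1^K\frac{P\ln(1+xP)}{1+xP}\,dx=\frac{1+\eta}2\ln\frac{1+KP}{1+P}\ge\frac{1+\eta}2\ln\kappa,$$
where the last step is (3). Let $\kappa\to\infty$ and then $\epsilon\to0$. ∎

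## Appendix D: Proof of Theorem 2

Put $q_l=(4K)^{2^l}$ for $l\ge0$. Call user $i$ *weak* if $P_i\le1/K$, *strong* if $P_i\ge q_0^6$, and *intermediate* otherwise. Each of the three groups gets every third channel use, at the cost of a factor of three. Fix any $\mathbf d^*\in\mathcal D^*(\boldsymbol\tau)$. It suffices to give each group a local code whose sum completion time is $O(\log K)$ times the sum of $d_i^*$ over that group. Lemma 4 is used below with $w=1$ and $\theta=0$.

*1. Weak users*

Their total power is at most one. With Gaussian codebooks and interference treated as noise, user $i$ achieves the rate $\gamma(P_i/2)\ge\gamma(P_i)/2$. By (2), it completes by time $2d_i^*$.

*2. Intermediate users*

By (7), Lemma 4 applies to the code of Lemma 3 with
$$c=\frac1{\gamma(q_0^6)},\qquad\lambda=\frac{K\gamma(q_0^6)}{\gamma(1/K)},$$
and so with $L=O(\log K)$. By (2), $c\tau_i\le d_i^*$.

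Consider one class $V$. By (2) and (7), the members of $A_t$ with $d_i^*\le t$ have total load at most $tf(A_t)=\sum_{i\in A_t}t\tau_i/z_i$. Hence
$$\sum_{i\in V:\,d_i^*>t}\tau_i\ge\sum_{i\in V}\tau_i\,[1-t/z_i]^+ .$$
Integrating over $t$ gives $\sum_V\tau_id_i^*\ge\frac12\sum_V\tau_iz_i$. Loads within a class differ by a factor less than $e$, so $\sum_Vz_i\le2e\sum_Vd_i^*$. The sum completion time of the group is therefore at most $L(1+2e)\sum d_i^*$.

*3. Strong users*

We place users of very different powers on different digits of the output, in the spirit of the deterministic model of [12]. *Level $l$* consists of the users with $q_l^6\le P_i<q_l^{12}$. Such a user has a codebook with i.i.d. uniform entries from $\{0,\dots,q_l-1\}$, and transmits $q_l^2$ times its code symbol. This meets the power constraint.

Higher levels contribute multiples of $q_l^3$ to $Y$. Lower levels, if there are any, contribute at most $Kq_{l-1}^3\le q_l^2/4$. Also $q_l^2/4\ge16$. Thus, whenever $|Z|<16$, rounding $Y/q_l^2$ gives the sum of the level-$l$ symbols modulo $q_l$, whichever users of other levels are transmitting. With probability tending to one, at most $n/100$ out of $n$ such readings are wrong.

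Suppose that a set $V$ of users is transmitting at level $l$. The receiver looks for a message tuple whose codeword sum is within Hamming distance $n/100$ of the readings. On the event just described, a wrong tuple qualifies only if its sum is within distance $n/50$ of the true sum. The difference of the two sums is uniform on $\mathbb Z_{q_l}^n$. Since $q_l\ge8$, this happens with probability at most
$$2^nq_l^{\,n/50-n}\le q_l^{-0.6n}.$$
By the union bound, all users of $V$ complete by time $z=c\,\tau(V)$, where $c=2/\log q_l$.

Apply Lemma 4 to each level separately, with this $c$ and with $\lambda=K$. Again $L=O(\log K)$. Every set $S$ of level-$l$ users has $f(S)\le\gamma(Kq_l^{12})\le14/c$. So (2) gives $c\tau_i\le14d_i^*$. It also shows that, in a class $V$ with loads in $[x,ex)$, the $k$th smallest $d_i^*$ is at least $ckx/14$. Consequently
$$|V|\,z\le c\,e\,x\,|V|^2\le28e\sum_{i\in V}d_i^* .$$
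Summing over classes and levels bounds the sum completion time of the group by $L(14+28e)\sum d_i^*$. ∎

## References

[1] Y. Liu and E. Erkip, "Completion time in multi-access channel: An information theoretic perspective," *IEEE Information Theory Workshop*, 2011, arXiv:1109.5222.

[2] Y. Liu and E. Erkip, "Completion time in two-user channels: An information-theoretic perspective," arXiv:1508.00168, 2015.

[3] S. Raj, E. Telatar and D. Tse, "Job scheduling and multiple access," *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, vol. 66, pp. 127–137.

[4] P. Minero, M. Franceschetti and D. N. C. Tse, "Random access: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 58, 2012, arXiv:0912.3264.

[5] M. Effros, V. Kostina and R. C. Yavas, "Random access channel coding in the finite blocklength regime," arXiv:1801.09018, 2018.

[6] R. Motwani, S. Phillips and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, pp. 17–47, 1994.

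[7] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni and N. Olver, "Inner product spaces for MinSum coordination mechanisms," *Proc. ACM Symp. Theory of Computing*, 2011.

[8] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed., Addison-Wesley, 1998.

[9] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Advances in Neural Information Processing Systems*, 2007.

[10] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, pp. 124–142, 1985.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, pp. 186–196, 1980.

[12] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, pp. 1872–1905, 2011.
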